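# Finite-Sample Analysis for Two-Team Zero-Sum Markov Games with Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch reinforcement learning when two teams play a zero-sum Markov game and every agent randomizes independently of its teammates. Suppose that there are $S$ states, $N$ agents per team and $A$ actions per agent, and fix the discount factor. We show that $A^{O(\min\{N,1/\epsilon\})}\epsilon^{-2}(S+\log N)$ samples of uniformly random play per state suffice to learn a stationary $\epsilon$-Nash equilibrium, with no structural assumption on rewards or transitions. We also show that $A^{\Omega(\min\{N,1/\epsilon\})}$ samples are necessary, even with one state and adaptive, noiseless queries. At fixed accuracy the cost is therefore at most logarithmic in the number of agents, while for large teams it is exponential in $1/\epsilon$. The upper bound rests on the existence of an approximate equilibrium near every product policy, and it extends to function approximation. The lower bound also shows that smooth min-max optimization in dimension $d$ needs $2^{\Omega(d)}$ queries at constant accuracy.

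## 1 Introduction

The theory of multi-agent reinforcement learning (MARL) is most complete in two cases: all agents share one reward, or two players have opposite rewards. In both, approximate Nash equilibria can be learned from polynomially many samples (Leonardos et al., 2022; Li et al., 2022). With arbitrary rewards, the cost is exponential in the number of agents, even at constant accuracy (Rubinstein, 2016). Competition between two teams combines the two tractable cases, and it is natural to ask which behavior it inherits.

Zhang et al. (2018) gave a finite-sample analysis of batch MARL for two competing teams. Two features limit its reach. First, each team must randomize jointly. If teammates randomize independently, the game may have no value (Schulman and Vazirani, 2017), and Zhang et al. left this setting open. Second, their concentrability coefficient ranges over all joint policies. It is at least the square root of the number of joint actions, so their bound is exponential in the number of agents.

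This paper treats the independent setting and removes the need to cover the joint action space.

**Main Contribution.** We prove three results.

1. For every product behavior policy and fixed discount factor, there is a stationary $\epsilon$-Nash equilibrium in which, at each state, only $O(1/\epsilon)$ agents depart from that policy in expectation (Theorem 2).
2. Consequently, an equilibrium can be learned from a batch whose size is logarithmic in the number of agents (Theorem 1). With function approximation, coverage of the states and of each agent's own actions is enough (Theorem 4).
3. For teams of equal size $N$, the resulting exponent $\min\{N,1/\epsilon\}$ is optimal up to a constant factor, even among adaptive algorithms (Theorem 5).

Our upper bounds concern samples. We do not claim computational efficiency.

**Related Work.** When one team consists of a single agent, polynomially many adaptive samples suffice (Kalogiannis et al., 2024). Theorem 5 rules this out for two large teams. Other guarantees that avoid the joint action space concern coarse correlated equilibria (Jin et al., 2021; Li et al., 2022). In the batch setting, Cui and Du (2022) and Zhang, Bai and Jiang (2023) *assume* that the data cover an equilibrium and its unilateral deviations. We prove that, for two opposed teams, independent exploration always approximately covers some approximate equilibrium.

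On the computational side, Anagnostides et al. (2026) showed that team zero-sum games are PPAD-complete. Bernasconi and Castiglioni (2026) proved PPAD-hardness of min-max optimization on product domains. Bernasconi et al. (2026) proved an exponential query bound for it at inverse-polynomial accuracy. We borrow their pair gadget, in which a hard variational inequality keeps a maximizing variable away from a minimizing one. We arrange this gadget into a periodic ratchet and use only a constant number of copies. This gives constant accuracy and an exponent linear in the dimension, which to our knowledge is new.

Our hidden-path map follows ideas of Lin and Sternfeld (1985), Hirsch et al. (1989) and Rubinstein (2016). The path is concealed by the random-chain argument of Carmon et al. (2020). The proof of Theorem 2 adapts the deformation method of critical point theory and the monotonicity trick of Struwe (1988).

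**Notation.** We write $[A]=\{1,\dots,A\}$, and $e_a$ for the point mass at $a$. The norm $\|\cdot\|_\nu$ is that of $L^2(\nu)$. An *absolute* constant depends on no parameter of the problem.

## 2 Problem Formulation

### 2.1 Two-Team Competitive MARL with Independent Policies

**Definition 1 (Two-team zero-sum Markov game).** There are teams $\mathcal N$ and $\mathcal M$, of sizes $N,M\ge1$, and each agent has action set $[A]$ with $A\ge2$. A state $s\in\mathcal S$ and a joint action $a\in[A]^{N+M}$ determine the law of a reward $r\in[0,1]$ and a next state $s'$. For $\gamma\in[0,1)$, the normalized value of a policy is
$$V_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big].$$
Agents in $\mathcal N$ maximize it and have sign $\sigma_i=1$. Agents in $\mathcal M$ minimize it and have sign $\sigma_i=-1$.

Under a *product policy*, the agents draw their actions independently given the state and the time. The policy is *stationary* if it does not depend on the time.

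**Definition 2 (Nash equilibrium).** For a product policy $\pi$ and an initial distribution $\mu$, let
$$\mathrm{gap}_\mu(\pi)=\max_i\ \sup_{\tilde\pi^i}\ \sigma_i\,\mathbb E_{s\sim\mu}\big[V_{\tilde\pi^i,\pi^{-i}}(s)-V_\pi(s)\big],$$
where $\tilde\pi^i$ may depend on the history. We call $\pi$ an *$\epsilon$-Nash equilibrium* if $\mathrm{gap}_\mu(\pi)\le\epsilon$ for every $\mu$.

For $V:\mathcal S\to[0,1]$, define $Q_V(s,a)=\mathbb E[(1-\gamma)r+\gamma V(s')\mid s,a]\in[0,1]$. Telescoping gives, for any joint policy $\pi'$,
$$V_{\pi'}(s)-V(s)=\mathbb E_{\pi'}\Big[\sum_{t\ge0}\gamma^t\big(Q_V(s_t,a_t)-V(s_t)\big)\,\Big|\,s_0=s\Big].\tag{1}$$

### 2.2 Batch Data and Overrides

The data are transitions $(s,a,r,s')$ generated by a stationary product behavior policy $\beta$. We describe other policies by how they modify $\beta$.

Fix a state $s$. An *override* is a family $p=(p^i)_i$ of nonnegative vectors in $\mathbb R^A$ with $|p^i|:=\sum_ap^i(a)\le1$. Under $p$, agent $i$ plays the mixed action
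$$p^i+(1-|p^i|)\,\beta^i(\cdot\mid s).$$
Equivalently, each agent $i$ is independently assigned action $a$ with probability $p^i(a)$, and unassigned agents follow $\beta$. We write $a_I\sim p$ for the random set $I$ of assigned agents together with their actions. The *size* of $p$ is $|p|=\sum_i|p^i|=\mathbb E|I|$.

For a function $F$ of the joint action, $F(p)$ is its expectation under $p$. Likewise, $F(a_I)$ is its expectation when $I$ plays $a_I$ and the other agents follow $\beta$. Let $p[i\to a]$ be $p$ with $p^i$ replaced by $e_a$, and set
$$\mathrm{reg}(F,p)=\max_{i,a}\ \sigma_i\big(F(p[i\to a])-F(p)\big)\ \ge0 .$$

## 3 Algorithms

Given $\epsilon\in(0,1)$, both algorithms use the parameters
$$K=\frac5{(1-\gamma)\epsilon},\qquad m=\min\{N+M,\lceil5K\rceil\}.$$
If $|p|\le K+1$ and $a_I\sim p$, then $\mathbb E\,e^{|I|}\le e^{(e-1)(K+1)}\le e^{4K}$. Markov's inequality gives
$$\mathbb P(|I|>m)\le e^{-K}\le\frac1{2K}.\tag{2}$$

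### 3.1 Finite State Spaces

**Algorithm 1 (Equilibrium search from marginals).** The input consists of the first $n$ transitions from each state.

1. For $V\in[0,1]^{\mathcal S}$ and $|I|\le m$, let $\hat Q_V(s,a_I)$ be the average of $(1-\gamma)r+\gamma V(s')$ over the transitions from $s$ whose joint action agrees with $a_I$. Set it to $0$ if there are none, or if $|I|>m$. Let $\hat Q_V(s,p)=\mathbb E_{a_I\sim p}\hat Q_V(s,a_I)$.
2. Find $V\in[0,1]^{\mathcal S}$ and overrides $p_s$ with $|p_s|\le K$ such that, for all $s,i,a$,
$$|\hat Q_V(s,p_s)-V(s)|\le\frac1K,\qquad\sigma_i\big(\hat Q_V(s,p_s[i\to a])-V(s)\big)\le\frac2K.\tag{3}$$
3. Return the stationary policy that uses $p_s$ at $s$.

### 3.2 Function Approximation

Let $\mathcal H$ be a class of $[0,1]$-valued functions of the state and joint action, and suppose that $\beta$ is known.

**Algorithm 2 (Fitted Q-iteration with small overrides).** Set $V_0=0$. For $k=1,\dots,L$:

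1. Fit $f_k\in\mathcal H$ by least squares to the targets $(1-\gamma)r+\gamma V_{k-1}(s')$.
2. At each $s$, let $p_k(s)$ be the lexicographically first override with $|p|\le K$ and $\mathrm{reg}(f_k(s,\cdot),p)\le1/K$.
3. Set $V_k(s)=f_k(s,p_k(s))$.

Return the policy that uses $p_{L-t}$ at times $t<L$ and $\beta$ afterwards.

Theorem 2 below, with one state and $\gamma=0$, shows that Step 2 is always feasible.

With fixed tie-breaking, both algorithms are deterministic functions of the data. In the networked model of Zhang et al. (2018), each team can recover $r$ by relaying its members' private rewards over its own network. All agents then compute the same policy, and they execute it without communication.

## 4 Theoretical Results

Our condition on action coverage concerns each agent separately.

**Assumption 1 (Individual exploration).** There is $\rho>0$ with $\beta^i(a\mid s)\ge\rho$ for all $i,a,s$.

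Uniformly random play has $\rho=1/A$.

### 4.1 Two-Team Batch MARL

**Theorem 1 (Finite-sample bound).** *Let $|\mathcal S|=S<\infty$, let Assumption 1 hold, let $\delta\in(0,1)$, and let*
$$n\ge8K^2\rho^{-m}\Big(2S+2+m\log\big(2(N+M)A\big)+\log\tfrac1\delta\Big).$$
*Consider one trajectory of $\beta$. With probability at least $1-\delta$, the following holds: if the trajectory contains $n$ transitions from every state, then Algorithm 1 returns a stationary $\epsilon$-Nash equilibrium.*

*Proof.* The main ingredient is the following existence theorem, proved in §5.1.

**Theorem 2 (Equilibria near every product policy).** *Let $\mathcal S$ be finite. For every stationary product policy $\beta$ and every $K>0$, there are $V\in[0,1]^{\mathcal S}$ and overrides $p_s$ such that, at every state,*
$$|p_s|\le K,\qquad V(s)=Q_V(s,p_s),\qquad\mathrm{reg}\big(Q_V(s,\cdot),p_s\big)\le1/K.$$

The statistical error is controlled by the next lemma, proved in §5.2.

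**Lemma 3 (Uniform estimation).** *In the setting of Theorem 1, outside an event of probability $\delta$, whenever the required transitions are available,*
$$|\hat Q_V(s,p)-Q_V(s,p)|\le1/K\quad\text{for all }s,\ V\in[0,1]^{\mathcal S},\ |p|\le K+1.$$

Suppose that this bound holds. It applies to unilateral deviations, since $|p_s[i\to a]|\le K+1$. The pair from Theorem 2 therefore satisfies (3). Conversely, every solution of (3) satisfies
$$|Q_V(s,p_s)-V(s)|\le2/K,\qquad\sigma_i\big(Q_V(s,p_s[i\to a])-V(s)\big)\le3/K .$$
Apply (1) to the returned policy and to any unilateral deviation. The gap is at most $5/((1-\gamma)K)=\epsilon$. ∎

For one team and one stage, Theorem 2 is familiar. Each improving move raises a bounded payoff, so only a few moves are possible. With two teams, such moves can cycle forever, yet the same bound on the distance to an equilibrium holds. The statement fails for general rewards, where every agent may have its own reason to leave $\beta$.

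### 4.2 Using Function Approximation

Now let $\mathcal S$ be a general state space, with the usual measurability conventions.

**Assumption 2 (Capacity and state coverage).** The class $\mathcal H$ has pseudo-dimension at most $d$, where $d\ge1$. Each iteration uses a fresh batch of $T\ge2$ independent transitions, with $s\sim\nu_{\mathcal S}$ and $a\sim\beta(\cdot\mid s)$. Starting from $\mu$, under any policy and at any time, the law of the state has density at most $C_{\mathcal S}$ with respect to $\nu_{\mathcal S}$.

Let $\nu$ be the law of $(s,a)$ in the data. Define the inherent Bellman error $E(\mathcal H)=\sup_V\inf_{f\in\mathcal H}\|f-Q_V\|_\nu$. Here $V$ ranges over $0$ and the functions that Steps 2–3 of Algorithm 2 produce from members of $\mathcal H$.

**Theorem 4 (Finite-sample bound with function approximation).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the output of Algorithm 2 satisfies*
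$$\mathrm{gap}_\mu(\pi)\le\frac{2\epsilon}5+\gamma^L+\frac{2\sqrt{C_{\mathcal S}\,\rho^{-m}}}{1-\gamma}\bigg[E(\mathcal H)+c\Big(\frac{d\log T+\log(L/\delta)}T\Big)^{1/4}\bigg],$$
*where $c$ is an absolute constant.*

The proof is in §5.3. Since $m\le\lceil25/((1-\gamma)\epsilon)\rceil$, the action-coverage factor $\rho^{-m}$ stays bounded as the teams grow.

### 4.3 A Matching Lower Bound

**Theorem 5 (Lower bound).** *There are absolute constants $c_0,N_0>0$ with the following property. Let $A\ge2$, $\gamma\in[0,1)$ and $\min\{N,M,1/\epsilon\}\ge N_0$. Suppose that a randomized algorithm adaptively queries exact rewards, and returns an $\epsilon$-Nash equilibrium with probability at least $2/3$ in every one-state game. Then it makes at least*
$$A^{c_0\min\{N,M,1/\epsilon\}}$$
*queries in the worst case. The returned product policy may be nonstationary.*

We deduce this in §5.5 from a result on min-max optimization. Equip $\mathbb R^n$ with the normalized inner product $\langle x,y\rangle=\frac1n\sum_jx_jy_j$, and let $\mathsf C=[-1,1]^n$. Consider a function $f$ of several *blocks* in $\mathsf C$, where the inner product is summed over blocks. Each block $w$ is either maximizing ($\sigma_w=1$) or minimizing ($\sigma_w=-1$). A point is *$\xi$-stationary* if
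$$\sigma_w\langle\nabla_wf,w'-w\rangle\le\xi\quad\text{for every block $w$ and every }w'\in\mathsf C.$$

**Theorem 6 (Min-max optimization at constant accuracy).** *There are absolute constants $\xi,c,C,n_0>0$ such that, for $n\ge n_0$, there is a distribution over functions $f$ of 40 maximizing and 51 minimizing blocks with the following properties.*

- *The quantities $|f|$ and $\|\nabla f\|$, and the Lipschitz constant of $\nabla f$, are at most $C$.*
- *Any algorithm that evaluates $f$ and $\nabla f$ at no more than $e^{cn}$ points returns a $\xi$-stationary point with probability at most $1/10$.*

Searching a net takes $e^{O(n)}$ evaluations, so the exponent in Theorem 6 has the optimal order.

For $N=M$, $\rho=1/A$ and fixed $\gamma$, Theorems 1 and 5 have matching exponents $\Theta(\min\{N,1/\epsilon\})$. Adaptive sampling thus improves on uniformly random play by at most a constant factor in the exponent.

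## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 2

We construct a substitute for the missing value of the stage game. We then show that regret is bounded by the rate at which this value grows when override budget moves from one team to the other.

**Step (i): A monotone value.** Fix a state, a payoff $F:[A]^{N+M}\to[0,1]$ and $\eta>0$. Write $p=(x,y)$, where $x$ belongs to $\mathcal N$ and $y$ to $\mathcal M$. For $v\in[0,1+\eta]$, define the compact convex sets of overrides
$$X_v=\{x:|x|\le Kv\},\qquad Y_v=\{y:|y|\le K(1+\eta-v)\}.$$
A *$v$-rule* consists of a nonempty compact convex subset $W$ of a Euclidean space and continuous maps
$$g:Y_v\times W\to X_v,\qquad h:Y_v\times W\to W.$$
Its *guarantee* is
$$\min\{F(g(y,w),y):\ y\in Y_v,\ w\in W,\ w=h(y,w)\}.$$
The minimum is over a compact set, which is nonempty by Brouwer's theorem. Let $\mathrm{val}(F,v)\in[0,1]$ be the supremum of the guarantees of all $v$-rules.

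This value is nondecreasing in $F$. It is also nondecreasing in $v$, because a $v$-rule restricts to a $v'$-rule when $v'>v$.

**Step (ii): The growth of the value bounds the regret.** Let $R_1(p),R_2(p)\ge0$ be the maxima in the definition of $\mathrm{reg}(F,p)$ over $i\in\mathcal N$ and over $i\in\mathcal M$, respectively. Let $v<v'$ and suppose that $\alpha=K(v'-v)\le1$. We claim that some $p\in X_v\times Y_{v'}$ satisfies
$$\mathrm{val}(F,v)+\alpha R_2(p)-O(\alpha^2)\ \le\ F(p)\ \le\ \mathrm{val}(F,v')-\alpha R_1(p)+O(\alpha^2),\tag{4}$$
where the implied constants depend only on $N,M,A$.

For $p=(x,y)$, let $q$ be the distribution on $\mathcal N\times[A]$ with $q_{i,a}\propto\exp(F(p[i\to a])/\alpha)$. Define the continuous map $x^+(x,y)$ by
$$(x^+)^i=x^i+\alpha\sum_aq_{i,a}(e_a-x^i).$$
Each $(x^+)^i$ is a convex combination of $x^i$ and point masses, and $|x^+|\le|x|+\alpha$. The $q$-average of $F(p[i\to a])$ is within $\alpha\log(NA)$ of its maximum. Since $F$ is affine in each $p^i$,
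$$F(x^+,y)\ge F(p)+\alpha R_1(p)-O(\alpha^2).\tag{5}$$
The same construction for $\mathcal M$ and $-F$ gives a continuous map $y^-(x,y)$ with $|y^-|\le|y|+\alpha$ and
$$F(x,y^-)\le F(p)-\alpha R_2(p)+O(\alpha^2).\tag{6}$$
If $(x,y)\in X_v\times Y_{v'}$, then $x^+\in X_{v'}$ and $y^-\in Y_v$.

Take a $v$-rule $(W,g,h)$ with guarantee at least $\mathrm{val}(F,v)-\alpha^2$. Define a $v'$-rule on $W'=X_v\times W$ by
$$g'\big(y,(x,w)\big)=x^+(x,y),\qquad h'\big(y,(x,w)\big)=\big(g(y^-,w),\,h(y^-,w)\big),$$
where $y^-=y^-(x,y)$. Let $(y,x,w)$ attain its guarantee. Then $F(x^+,y)\le\mathrm{val}(F,v')$.

The fixed-point equation says that $x=g(y^-,w)$ and $w=h(y^-,w)$. Hence $F(x,y^-)\ge\mathrm{val}(F,v)-\alpha^2$. Together with (5) and (6), these two inequalities prove (4).

**Step (iii): Choosing the budgets.** Let $\mathrm{val}_s$ denote the value defined using $\beta(\cdot\mid s)$, and set
$$(\mathcal TV)(s)=\mathrm{val}_s\big(Q_V(s,\cdot),\,V(s)\big).$$
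By Step (i), $\mathcal T$ is a monotone map of $[0,1]^{\mathcal S}$ into itself. By Tarski's theorem, it has a fixed point $V$ that dominates every $V'$ with $V'\le\mathcal TV'$.

Fix $s$, and write $F=Q_V(s,\cdot)$ and $v=V(s)$, so that $\mathrm{val}_s(F,v)=v$. For all small $t>0$,
$$\mathrm{val}_s(F,v+t)\le v+t.$$
This is immediate if $v=1$. If $v<1$ and it failed, monotonicity would give $V'\le\mathcal TV'$ for $V'=V+te_s$, contradicting the choice of $V$.

Apply (4) with $v'=v+t$ and $\alpha=Kt$. We obtain $p$ with
$$|p|\le K(1+\eta),\qquad|F(p)-v|\le t+O(\alpha^2),\qquad R_1(p)+R_2(p)\le1/K+O(\alpha).$$
Take a limit point as $t\to0$ at each state. This proves the theorem with $K(1+\eta)$ as the bound on the size. Finally, take a limit point of $(V,(p_s)_s)$ as $\eta\to0$. ∎

### 5.2 Proof of Lemma 3

Generate the trajectory from an infinite list of independent transitions at each state, using the next entry at each visit. It suffices to prove the bound for the first $n$ entries of these lists.

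Fix $s$ and $a_I$ with $|I|\le m$. An entry agrees with $a_I$ with probability at least $\rho^m$. By the Chernoff bound, at least $n\rho^m/2$ entries agree, except with probability $e^{-n\rho^m/8}$.

Condition on which entries agree. Because $\beta$ is a product policy, their targets are independent with mean $Q_V(s,a_I)$. The estimation error is affine in $V$, so its absolute value is largest at some $V\in\{0,1\}^{\mathcal S}$. By Hoeffding's inequality, the error exceeds $1/(2K)$ for some $V$ with probability at most
$$e^{-n\rho^m/8}+2^{S+1}e^{-n\rho^m/(4K^2)}\le2^{S+2}e^{-n\rho^m/(8K^2)}.$$

There are at most $S(2(N+M)A)^m$ pairs $(s,a_I)$, so the total failure probability is at most $\delta$. Averaging over $a_I\sim p$ and using (2) adds at most $1/(2K)$ to the error. ∎

### 5.3 Proof of Theorem 4

Let $\Delta_k(s)^2=\mathbb E_{a\sim\beta(\cdot\mid s)}\big(f_k(s,a)-Q_{V_{k-1}}(s,a)\big)^2$. Conditioning on $a_I$ with $|I|\le m$ multiplies probabilities by at most $\rho^{-m}$. Jensen's inequality and (2) give
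$$|f_k(s,p)-Q_{V_{k-1}}(s,p)|\le\rho^{-m/2}\Delta_k(s)+\frac1{2K}\qquad\text{whenever }|p|\le K+1.\tag{7}$$

For any policy $\pi'$ started from $\mu$, telescoping gives
$$\mathbb E_\mu[V_{\pi'}-V_L]=\sum_{t<L}\gamma^t\,\mathbb E_{\pi'}\big[Q_{V_{L-t-1}}(s_t,a_t)-V_{L-t}(s_t)\big]+\zeta_{\pi'},\qquad\zeta_{\pi'}\in[0,\gamma^L].$$
Apply this to the returned policy and to a unilateral deviation. Using (7), Step 2 of the algorithm, and $\mathbb E_{\pi'}\Delta_k(s_t)\le\sqrt{C_{\mathcal S}}\,\|f_k-Q_{V_{k-1}}\|_\nu$, we obtain
$$\mathrm{gap}_\mu(\pi)\le\gamma^L+\frac2{1-\gamma}\Big(\frac1K+\sqrt{C_{\mathcal S}\rho^{-m}}\,\max_k\|f_k-Q_{V_{k-1}}\|_\nu\Big).$$

Condition on the earlier batches. For functions and targets in $[0,1]$, the pseudo-dimension bound (Haussler, 1992) states that, with probability at least $1-\delta/L$, the empirical and true squared losses differ uniformly over $\mathcal H$ by at most
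$$\kappa=O\Big(\sqrt{(d\log T+\log(L/\delta))/T}\Big).$$
On this event, $\|f_k-Q_{V_{k-1}}\|_\nu^2\le E(\mathcal H)^2+2\kappa$. A union bound over $k$ completes the proof. ∎

### 5.4 Proof of Theorem 6

Notation in this subsection is local. Call a map *tame* if its value, its derivative and the Lipschitz constant of its derivative are bounded on its domain by absolute constants. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$.

We first build a map $\Phi$ whose approximate fixed points are hidden, and which is a combination of only ten gradients. We then use the opposing player to enforce the ten coefficients while exerting almost no force on the argument of $\Phi$.

**Step (i): The hidden path.** Let $c=10^{-5}$ and $R=\lceil e^{2cn}\rceil$. Draw $v_0,\dots,v_R$ independently and uniformly from $\{\pm1\}^n$. Let $\mathcal E$ be the event that $|\langle v_i,v_j\rangle|\le0.01$ for all $i\ne j$. By Hoeffding's inequality,
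$$\mathbb P(\mathcal E^c)\le(R+1)^2e^{-n/20000}=o(1).$$
The hard distribution is conditioned on $\mathcal E$, and Steps (i)–(iii) assume this event.

For $0\le j<R$, let $d_j(z)$ be the distance from $z$ to the segment $I_j=[v_j,v_{j+1}]$, and let $d(z)=\min_jd_j(z)$. The vector $v_j+v_{j+1}$ has norm at most $1.5$. Its inner product is at least $0.99$ with points of $I_j$, and at most $0.02$ with every other $v_i$. Therefore
$$\mathrm{dist}\big(I_j,\ \mathrm{conv}\{v_i:i\ne j,j+1\}\big)>\tfrac12,\tag{8}$$
$$d_j(z)\le\tfrac14\ \Longrightarrow\ \max\{\langle z,v_j\rangle,\langle z,v_{j+1}\rangle\}>\tfrac14.\tag{9}$$
By (8), at most two indices satisfy $d_j(z)\le1/4$, and they are consecutive. Call $z$ *terminal* if $d_{R-1}(z)\le1/4$.

For $l=0,1,2,3$, put $r_l=2^l/64$ and
$$\chi_{l,j}=\psi\big((4-d_j^2/r_l^2)/3\big),\qquad\chi_l=\psi\Big(\sum_j\chi_{l,j}\Big).$$
Thus $\chi_{l,j}=1$ where $d_j\le r_l$, and $\chi_{l,j}=0$ where $d_j\ge2r_l$. The same holds for $\chi_l$ with $d$ in place of $d_j$.

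Parametrize the path by
$$\Gamma(t)=v_0+\sum_{j<R}\psi(t-j)(v_{j+1}-v_j)=v_0+\sum_{i=1}^RB_i(t)(v_i-v_0),$$
where $B_i(t)=\psi(t-i+1)-\psi(t-i)\mathbf 1\{i<R\}$. Define
$$\tau(z)=\frac{\sum_jj\,\chi_{2,j}(z)}{\sum_j\chi_{2,j}(z)}+6\chi_0(z)-3,\qquad\Phi(z)=v_0+\chi_1(z)\big(\Gamma(\tau(z))-v_0\big).$$
The function $\tau$ is needed only on the support of $\chi_1$, where its denominator is at least $1$. The map $\Phi$ sends $\mathsf C$ into $\mathsf C$. It moves points forward when they are very close to the path, backward when they are a little farther away, and to $v_0$ when they are far.

We claim that
$$\|\Phi(z)-z\|\ge2^{-6}\quad\text{for every nonterminal }z.\tag{10}$$
Let $I_j$ be a nearest segment. When $d(z)\le r_2$, the fraction in $\tau$ lies within $1$ of $j$. There are three cases.

- If $d(z)\le r_0$, then $j\le R-2$, $\chi_1=1$ and $\tau\ge j+2$. So $\Phi(z)\in\mathrm{conv}\{v_i:i\ge j+2\}$, and (8) gives the claim.
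- If $r_0<d(z)\le r_1$ or $d(z)\ge r_2$, then $\chi_1\in\{0,1\}$. So $\Phi(z)$ lies on the path, and $\|\Phi(z)-z\|\ge d(z)$.
- If $r_1<d(z)<r_2$, then $\tau\le j-2$. Either $\tau\le0$ and $\Phi(z)=v_0$ lies on the path, or $\Phi(z)\in\mathrm{conv}\{v_i:i\le j-2\}$ and (8) applies.

Next, let $\omega_i=\psi\big(\sum_{|j-i|\le4}\chi_{3,j}\big)$. For $k\in[10]$, define
$$a_k(z)=\chi_1(z)\sum_{i\equiv k}B_i(\tau(z))\in[0,1],\qquad b_k(z)=\sum_{i\equiv k}\omega_i(z)\langle v_i-v_0,z\rangle,$$
where $i\in[R]$ and congruences are modulo $10$.

Suppose that $\chi_1(z)B_i(\tau(z))\ne0$, and let $I_j$ be a nearest segment. Then $d_j(z)<r_2$ and $|i-j|\le4$, so $\omega_i=1$ near $z$. Any $\omega_{i'}$ that does not vanish near $z$ has $|i'-j|\le5$, and hence $|i'-i|\le9$. It follows that $\nabla b_k(z)=v_i-v_0$ for $k\equiv i$. We conclude that
$$\Phi(z)=v_0+\sum_{k=1}^{10}a_k(z)\nabla b_k(z).\tag{11}$$

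The maps $\Phi,a_k,b_k$ are tame on $\mathsf C$. Indeed, the squared distance to a convex set has a 2-Lipschitz gradient, and $\Gamma$ and the $B_i$ have bounded first and second derivatives. Near any point only boundedly many terms vary. The fraction in $\tau$ is locally an integer plus a ratio of cutoffs with denominator at least $1/2$. These local bounds are global because $\mathsf C$ is convex.

**Step (ii): A ratchet.** Let $G(y)=\Phi(y)-y$, and let $D\ge1$ be an absolute bound on the operator norm of its derivative. Define smooth functions of period $10$ by setting, for $\theta\in[0,10]$,
$$\lambda(\theta)=D\big(2\psi(\theta/6)-1-\psi(\theta-7)-\psi(\theta-8)\big),\qquad\eta(\theta)=1-\psi(\theta-6)+\psi(\theta-9).$$
Then $|\lambda|\le D$ and $0\le\eta\le1$. For a maximizing block $x$ and a minimizing block $y$, put
$$h_0(\theta,x,y)=\lambda(\theta)\|e\|^2+\eta(\theta)H,\qquad e=x-y,\quad H=\langle G(y),e\rangle.$$
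Note that $\|e\|\le2$ and $|H|\le2\|e\|$.

Suppose that $(x,y)$ is $\xi_0$-stationary for $h_0(\theta,\cdot)$. Testing the moves $x\to y$, $y\to x$ and $x\to\Phi(y)$ gives
$$-\xi_0\le2\lambda\|e\|^2+\eta H\le\xi_0+\eta D\|e\|^2,\qquad\eta\|G(y)\|^2\le\xi_0+6D\|e\|.\tag{12}$$
We bound $\partial_\theta h_0=\lambda'\|e\|^2+\eta'H$ on four intervals.

- On $[0,6]$, we have $\eta=1$ and $\lambda'\ge0$, so $\partial_\theta h_0\ge0$. If $y$ is nonterminal and $\xi_0\le2^{-13}$, then (10) and (12) give $\|e\|\ge2^{-13}/(6D)$. In that case $\partial_\theta h_0\ge2\kappa$ on $[1/2,11/2]$, for an absolute constant $\kappa>0$ that does not depend on $\xi_0$.
- On $[6,7]$, we have $\lambda=D$ and $\eta'\le0$. If $H>0$, then (12) gives $\|e\|^2\le\xi_0$. So $\partial_\theta h_0\ge-O(\sqrt{\xi_0})$.
- On $[7,9]$, we have $\eta=0$, so $|\partial_\theta h_0|\le|\lambda'|\min\{4,\xi_0/(2|\lambda|)\}$. Here $\lambda$ vanishes only at $8$, where $\lambda'=0$. The bound therefore tends to $0$ uniformly as $\xi_0\to0$.
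- On $[9,10]$, we have $\lambda=-D$ and $\eta'\ge0$. If $H<0$, then (12) gives $\|e\|^2\le\xi_0$. So $\partial_\theta h_0\ge-O(\sqrt{\xi_0})$.

For four blocks $w=(x,y,x',y')$, define the tame function
$$h(\theta,w)=h_0(\theta,x,y)+h_0(\theta+5,x',y').$$
One of $\theta$ and $\theta+5$ lies in $[1/2,11/2]$ modulo $10$. Hence, for a sufficiently small absolute constant $\xi_0>0$,
$$w\text{ is $\xi_0$-stationary for }h(\theta,\cdot)\text{ and has no terminal block}\ \Longrightarrow\ \partial_\theta h(\theta,w)\ge\kappa.\tag{13}$$

**Step (iii): The objective.** Introduce minimizing blocks $z,\bar u_1,\dots,\bar u_{10}$, and write $u_k=\langle\mathbf 1,\bar u_k\rangle$. Introduce also twenty quadruples $w_k^\pm$ as in Step (ii). This makes 40 maximizing and 51 minimizing blocks. Set
$$f=\tfrac12\|z\|^2-\langle v_0,z\rangle-\sum_ku_kb_k(z)+\frac\Lambda\Omega\sum_k\sum_\pm\psi\Big(\pm\frac{u_k-a_k(z)}\zeta\Big)\,h(\pm\Omega u_k,w_k^\pm).$$

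We choose the constants in the following order.

1. Let $C_1\ge1$ bound all $|b_k|$ and $\|\nabla b_k\|$. Put $\zeta=2^{-8}/(10C_1)$ and $\Lambda=(C_1+2)/\kappa$.
2. The $z$-gradient of the last term of $f$ has norm $O(\Lambda/(\zeta\Omega))$. Choose $\Omega$ so that this norm is at most $2^{-8}$.
3. Choose $0<\xi<\min\{\xi_0\Lambda/\Omega,\ 2\zeta,\ 2^{-13}\}$.

All of these constants are absolute, so $f$ is tame.

We claim that every $\xi$-stationary point of $f$ has a terminal block. Suppose that one does not.

If $u_k-a_k(z)>\zeta$, the two cutoffs with index $k$ are locally equal to $1$ and $0$. Then $w_k^+$ is $\xi_0$-stationary for $h(\Omega u_k,\cdot)$, and (13) gives
$$\partial f/\partial u_k\ge-C_1+\Lambda\kappa=2.$$
The move $\bar u_k\to a_k(z)\mathbf 1$ then violates stationarity, since $2\zeta>\xi$. If $u_k-a_k(z)<-\zeta$, the same argument with $w_k^-$ gives $\partial f/\partial u_k\le-2$ and the same contradiction. So $|u_k-a_k(z)|\le\zeta$ for every $k$.

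By (11) and the choice of constants, $\|\nabla_zf-(z-\Phi(z))\|\le2^{-7}$. Now (10) gives
$$\langle\nabla_zf,z-\Phi(z)\rangle\ge\|z-\Phi(z)\|\big(\|z-\Phi(z)\|-2^{-7}\big)\ge2^{-13}>\xi.$$
This contradicts stationarity in $z$ and proves the claim.

**Step (iv): Terminal points are hidden.** Let $f^{(t)}$ be defined by the same formulas, with every $\chi_{l,j}$ for $j>t$ replaced by $0$. This function is defined even outside $\mathcal E$, and it depends only on $v_0,\dots,v_{t+4}$.

Say that a point *reaches* $i$ if one of its blocks has inner product greater than $1/4$ with $v_i$. By (9), on $\mathcal E$, the functions $f$ and $f^{(t)}$ agree near every point that reaches no index above $t$.

Fix the randomness of an algorithm that makes $q\le e^{cn}$ queries, and count its output as query $q+1$. Draw the $v_i$ without conditioning, and answer query $l$ using $f^{(4l)}$. Then query $l$ depends only on $v_0,\dots,v_{4l}$. By Hoeffding's inequality, the probability that some query $l$ reaches an index above $4l$ is at most
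$$91(q+1)R\,e^{-n/32}=o(1).$$

If this does not happen and $\mathcal E$ holds, induction shows that the run coincides with the run on $f$. For large $n$ we have $4(q+1)<R-1$, so by (9) the output has no terminal block. By Step (iii), it is not $\xi$-stationary. Since $\mathbb P(\mathcal E)=1-o(1)$, the theorem follows. ∎

### 5.5 Proof of Theorem 5

Let $\ell=\lfloor\log_2A\rfloor$, and map the actions onto $\{\pm1\}^\ell$. Let $B$ be a large absolute integer, and put
$$g=\lfloor c_1\min\{N,M,1/\epsilon\}\rfloor,\qquad n=g\ell,$$
where $c_1\le1/(51B)$ is a small absolute constant. Draw $f$ from Theorem 6.

Divide each block into $g$ groups of $\ell$ coordinates. Assign each group to $B$ agents of the corresponding team, using each agent at most once. The value of a group is the average of its agents' vectors. Any remaining agents have no effect. A joint action thus defines a point $X$, and we give it the reward
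$$F=\frac12+\frac{f(X)}{2C}\in[0,1].$$
Each reward query costs one evaluation of $f$.

Consider a product mixed action. Let $\bar X=\mathbb EX$, and let $\mathcal R$ be the sum of the best unilateral gains of the $91gB$ active agents. Each coordinate of $X$ averages $B$ independent signs, so $\mathbb E\|X-\bar X\|^2\le91/B$.

Fix a block $w$ and a point $w'\in\mathsf C$. For each agent $i$ of this block, consider the deviation to an independent sign vector whose mean is the restriction of $w'$ to its group. The resulting displacement $\Delta_i$ of $X$ satisfies
$$\|\Delta_i\|^2\le\frac4{gB^2},\qquad\sum_i\mathbb E[\Delta_i\mid X]=w'-X_w.$$
Apply the quadratic Taylor bound to each of these $gB$ deviations and sum. This gives
$$\sigma_w\,\mathbb E\langle\nabla_wf(X),w'-X_w\rangle\le2C\mathcal R+2C/B.$$
The expression inside the expectation is $3C$-Lipschitz in $X$. Hence $\bar X$ is stationary with tolerance
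$$2C\mathcal R+2C/B+3C\sqrt{91/B}.\tag{14}$$

Now let $(\pi_t)_{t\ge0}$ be an $\epsilon$-Nash equilibrium of the one-state Markov game. Draw $t$ with probability $(1-\gamma)\gamma^t$. Each agent can best respond separately at every time, so $\mathbb E\,\mathcal R(\pi_t)\le91gB\epsilon$. With probability at least $1/2$,
$$\mathcal R(\pi_t)\le182gB\epsilon\le182Bc_1.$$
Choose $B$, and then $c_1$, so that (14) is at most $\xi$ on this event.

A learner that succeeds with probability $2/3$ therefore yields a $\xi$-stationary point with probability at least $1/3$, at no additional query cost. For large enough $N_0$ we have $n\ge n_0$. By Theorem 6, the learner needs more than $e^{cg\ell}\ge A^{c_0\min\{N,M,1/\epsilon\}}$ queries. ∎

## 6 Conclusions

For two opposed teams of $N$ independent agents and a fixed discount factor, the exponent of $A$ in the sample complexity of $\epsilon$-Nash equilibrium is $\Theta(\min\{N,1/\epsilon\})$. A batch of uniformly random play attains this exponent, because an approximate equilibrium always exists within a few overrides of the behavior policy.

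Two gaps remain. The exponent in our upper bound contains a factor $1/(1-\gamma)$ that the lower bound does not. The lower bound also needs both teams to be large, so it does not determine the adaptive sample complexity when a large team faces a small one with at least two members.
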